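# Faster Uniform Rates for Smoothing Splines under a Shape Restriction of Critical Order

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For regression functions with $\int m^{(k)}(x)^2dx\le A$, a shape restriction $m^{(r)}\ge0$ with $r\le k$ is known to leave the optimal $L_2$ rate unchanged. We show that this fails for stronger losses in the case $r=k$, e.g. for convex cubic smoothing splines. Three results are proved for regular designs, the upper bounds for errors with $4k+2$ moments and the lower bounds for Gaussian errors: (1) for $r=k$, the constrained smoothing spline with penalty weight of order $1/n$ converges uniformly at the rate $n^{-(2k-1)/(4k)}$, with no logarithmic factor, and it has the minimax rate in all $L_q$ norms simultaneously; (2) for $r<k$, or without a restriction, every estimate is slower by a power of $\log n$ when $q\ge4k+2$, and every estimate with the optimal pointwise rate is slower by a power of $n$ in $L_2$; (3) for $r=k$ and $2<q<\infty$, all linear estimates lose a power of $n$, and so does the constrained spline with the customary penalty weight.

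*Key words:* convexity, minimax rates, monotonicity, shape restrictions, smoothing splines, uniform convergence

## 1. Introduction

This paper asks whether a shape restriction can improve the rate at which a smooth regression function is estimated. The observations are

$$Y_i=m_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with fixed design points $x_i\in[0,1]$ and independent errors of mean zero. For an integer $k\ge1$, let $\mathcal H_k$ be the Sobolev space of functions on $[0,1]$ with $k$th derivative in $L_2$. For $0\le r\le k$, $A>0$ and $0<D\le\infty$ put

$$\mathcal M_{k,r}(A,D)=\Big\{m\in\mathcal H_k:\ m^{(r)}\ge0,\ \int_0^1m^{(k)}(x)^2dx\le A,\ |m^{(r-1)}|\le D\Big\},$$

where the last condition is dropped if $r=0$. We study the constrained smoothing spline with $r=k$:

$$\hat m_n^{CS}=\arg\min_{m\in\mathcal H_k,\ m^{(k)}\ge0}\Big[\frac1n\sum_{i=1}^n(Y_i-m(x_i))^2+\lambda_n\int_0^1m^{(k)}(x)^2dx\Big].\tag{2}$$

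It exists and is unique as soon as there are $k$ distinct design points. Constrained splines of this kind are treated in Utreras (1985) and Elfving & Andersson (1988). For $k=1$, see also Tantiyaswasdikul & Woodroofe (1994) and Pal & Woodroofe (2007).

Mammen & Thomas-Agnan (1999) proved that for $r\le k$ the optimal $L_2$ rate in $\mathcal M_{k,r}(A,D)$ is $n^{-k/(2k+1)}$, as it is without the restriction. Their results single out the order $r=k$. For $r<k$ and $m_0^{(r)}>0$ the constraint is asymptotically inactive, whereas for $r=k=2$ it changes the estimate to first order. We will see that at this critical order the restriction does give faster rates, which $L_2$ loss is too weak to detect.

Earlier results point the other way. That order restrictions leave minimax rates unchanged goes back to Kiefer (1982). For convex functions in Hölder classes, the sup-norm rate keeps its usual logarithmic factor (Wang & Shen, 2013; Lebair *et al.*, 2017). The known benefit of shape restrictions is adaptation, see Dümbgen (2003) and Cai & Low (2015). Zhang (2002) gave $L_q$ risk bounds for isotonic least squares, and Guntuboyina & Sen (2018) noted the lack of such bounds for convex least squares. Lebair & Shen (2015) obtained uniform convergence of regression splines under constraints of any order from the theorem of Shadrin (2001) on spline projections. That theorem is also one of our tools. We know of no earlier result in which a restriction of order $r\le k$ improves a minimax rate in a Sobolev ball of order $k$.

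Section 2 gives the rates of $\hat m_n^{CS}$ and compares them with what is possible for $r<k$ and for linear estimates. Section 3 shows that, in strong norms, the penalty weight has to be of order $1/n$. All proofs are collected in section 4. The case $r>k$ is not considered.

## 2. Rates of convergence

We write $\|\cdot\|_q$ for the norm of $L_q[0,1]$, $|J|$ for the length of an interval $J$, and $F_n$ for the empirical measure of the design. Let $F$ be a distribution on $[0,1]$ with a continuous, strictly positive density $\omega$, and put

$$\Delta_n(b)=b^{-1}\sup_{|J|\le b}|F_n(J)-F(J)|.$$

We use two assumptions:

(A1) $\Delta_n(n^{-1/(2k)})\to0$;

(A2) $\sup_{i,n}E|\epsilon_i|^{4k+2}<\infty$.

Assumption (A1) holds for $x_i=F^{-1}\{(i-1/2)/n\}$, and almost surely for an i.i.d. sample from $F$. By Gaussian errors we mean i.i.d. $N(0,\sigma^2)$ errors with fixed $\sigma>0$. For $1\le q\le\infty$ define

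$$s_q=k-\frac12+\frac1q,\qquad\psi_n(q)=\begin{cases}n^{-k/(2k+1)}&\text{if }q\le4k+2,\\ n^{-s_q/(2k)}&\text{if }q\ge4k+2.\end{cases}$$

The two expressions agree at $q=4k+2$.

**Proposition 1**

*Assume (A1) and (A2). Let $c_1\le n\lambda_n\le c_2$ for constants $c_1,c_2>0$, where $\lambda_n$ may depend on the data. Then there is a constant $C$ such that, for all large $n$ and all $m_0\in\mathcal M_{k,k}(A,\infty)$,*

$$E\Big[\sup_{1\le q\le\infty}\frac{\|\hat m_n^{CS}-m_0\|_q}{\psi_n(q)}\Big]^{4k+2}\le C\tag{3}$$

*and*

$$E\|(\hat m_n^{CS}-m_0)^{(j)}\|_\infty\le Cn^{-(k-j-1/2)/(2k)},\qquad j=0,\dots,k-1.\tag{4}$$

For example, the convex cubic smoothing spline has $L_2$ error of order $n^{-2/5}$ and uniform error of order $n^{-3/8}$, with one and the same penalty weight. The uniform bound holds up to the end points. It is of the same order as the smallest possible error at a single point, as the next result shows. Infima over $\tilde m_n$ are taken over all estimates.

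**Proposition 2**

*Assume (A1) and Gaussian errors. For $1\le q\le\infty$,*

$$\liminf_{n\to\infty}\ \psi_n(q)^{-1}\inf_{\tilde m_n}\sup_{m_0\in\mathcal M_{k,k}(A,D)}E\|\tilde m_n-m_0\|_q>0.$$

*For fixed $x\in(0,1)$ and $0\le j<k$, the minimax risk for estimating $m_0^{(j)}(x)$ in this class under absolute error loss is at least of order $n^{-(k-j-1/2)/(2k)}$.*

In an unrestricted Sobolev ball the minimax rate is $\psi_n(q)$ for $q<4k+2$, but it carries logarithmic factors for $q\ge4k+2$ (Nemirovski, 1985; Donoho *et al.*, 1995). Moreover, no estimate is rate optimal there both globally and at every point (Cai *et al.*, 2007). The arguments of these papers carry over to all restrictions of order $r<k$.

**Proposition 3**

*Assume (A1), Gaussian errors and $0\le r<k$.*

*(i) For $4k+2\le q\le\infty$,*

$$\liminf_{n\to\infty}\ \Big(\frac n{\log n}\Big)^{s_q/(2k)}\inf_{\tilde m_n}\sup_{m_0\in\mathcal M_{k,r}(A,D)}E\|\tilde m_n-m_0\|_q>0.$$

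*(ii) If an estimate satisfies $E|\tilde m_n(x)-m_0(x)|=O(\psi_n(\infty))$ uniformly in $x\in[0,1]$ and $m_0\in\mathcal M_{k,r}(A,D)$, then*

$$\liminf_{n\to\infty}\ \psi_n(\infty)^{-1}\sup_{m_0\in\mathcal M_{k,r}(A,D)}E\|\tilde m_n-m_0\|_1>0.$$

The same bounds hold *a fortiori* without a shape restriction. By proposition 1, the restriction of order $k$ removes both obstructions. The gain is a power of $\log n$ in (i). In (ii) it is a power of $n$, because $(2k-1)/(4k)<k/(2k+1)$.

The special role of $r=k$ has a simple heuristic explanation. The logarithm in (i) is the price for locating a bump of width $b$ and height $b^{k-1/2}$ among $1/b$ positions. For $r<k$ the $r$th derivative of such a bump is small, so the bump can be put anywhere without violating the restriction. Its $k$th derivative, however, takes negative values of size $b^{-1/2}$. These must be offset by $m_0^{(k)}$, and the bound $\int m_0^{(k)}(x)^2dx\le A$ allows this at only a bounded number of positions.

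The gain is not available to linear estimates $\tilde m_n(x)=\sum_il_i(x)Y_i$. These include the unconstrained smoothing spline with any deterministic penalty weight.

**Proposition 4**

*Assume (A1) and Gaussian errors, and let $2<q\le\infty$. There is a $c>0$ such that, for all large $n$, every linear estimate satisfies*

$$\sup_{m_0\in\mathcal M_{k,k}(A,D)}E\|\tilde m_n-m_0\|_q\ge\begin{cases}c\,n^{-s_q/(2s_q+1)}&\text{if }q<\infty,\\ c\,(\log n/n)^{(2k-1)/(4k)}&\text{if }q=\infty.\end{cases}$$

For $2<q<\infty$ this exceeds $\psi_n(q)$ by a power of $n$, since $s_q<k$ and $2s_q+1>2k$.

## 3. The choice of the penalty weight

The weight in proposition 1 is much smaller than the customary $n^{-2k/(2k+1)}$, but it cannot be zero. For distinct design points, the constrained least squares fit at the largest design point is never below the observation there, so it is not uniformly consistent in general. In this section we determine the effect of $\lambda_n$. We denote by $Mu(x)$ the Hardy–Littlewood maximal function, i.e. the supremum of the averages of $|u|$ over intervals containing $x$.

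**Proposition 5**

*Assume (A2). Let $\lambda_n\to0$ be positive and deterministic, put $h_n=\lambda_n^{1/(2k)}$ and $\tau_n=(n^{-1}+\lambda_n)^{1/2}$, and suppose that $\Delta_n(h_n)\to0$. The following bounds hold for large $n$, uniformly in $m_0\in\mathcal M_{k,k}(A,D)$.*

*(i) For $2<q\le4k+2$,*

$$E\|\hat m_n^{CS}-m_0\|_q^q\le C\tau_n^qh_n^{1-q/2}+C\tau_n^{2kq/(2k+1)}\int_0^1\{Mm_0^{(k)}(x)\}^{q/(2k+1)}dx.$$

*(ii) For $4k+2\le q\le\infty$, $\ E\|\hat m_n^{CS}-m_0\|_q\le C\tau_nh_n^{1/q-1/2}$.*

*(iii) For Gaussian errors and $1\le q\le\infty$, the maximal value of $E\|\hat m_n^{CS}-m_0\|_q$ over the class is at least $c\,\tau_nh_n^{1/q-1/2}$, with $c>0$.*

Part (i) shows that the estimate is spatially adaptive, although $\lambda_n$ is a global parameter. If $m_0$ is a polynomial of degree less than $k$ and $\lambda_n$ is of order $1/n$, taking $q$ close to 2 gives an $L_2$ risk of order $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$. Parts (ii) and (iii) give the exact order of the maximal risk for $q\ge4k+2$.

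**Corollary 1**

*Assume (A1), Gaussian errors and the conditions of proposition 5. For $4k+2\le q\le\infty$, the maximal $L_q$ risk of $\hat m_n^{CS}$ in $\mathcal M_{k,k}(A,D)$ is $O(\psi_n(q))$ if and only if $n\lambda_n$ is bounded away from $0$ and $\infty$. If $\lambda_n$ is of order $n^{-2k/(2k+1)}$, then for every $q>2$ this risk exceeds $\psi_n(q)$ by a power of $n$.*

## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, on $m_0$ or on the values of the errors. In integrals, functions are extended by zero outside $[0,1]$. We put $\langle u\rangle_J=|J|^{-1}\int_Ju$. Let $\mathcal P$ be the space of polynomials of degree less than $k$. Let $\mathcal H_k^0$ consist of the functions in $\mathcal H_k$ whose derivatives of order $0,\dots,k-1$ vanish at both end points. We write $\varphi_t(x)=(x-t)^{k-1}\mathbf 1(x>t)/(k-1)!$.

Dyadic intervals are the sets $[j2^{-l},(j+1)2^{-l})\subset[0,1]$, the last one of each length being closed. The interval $\gamma I$ has the same centre as $I$ and length $\gamma|I|$, and $I^*=2I\cap[0,1]$. A dyadic interval is a *boundary interval* if 0 or 1 is one of its end points. Otherwise $3I\subset[0,1]$.

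*Proof of proposition 1.* With proposition 5 in mind, we treat a more general setting. Let $h$ be a deterministic power of 2, depending on $n$, such that

$$h\to0,\qquad\Delta=\Delta_n(h)\to0,\qquad ch^{2k}\le\lambda_n\le Ch^{2k}.\tag{5}$$

Put $\tau^2=n^{-1}+h^{2k}$, $\lambda=\lambda_n$, $g=\hat m_n^{CS}-m_0$ and $a=m_0^{(k)}\ge0$. We will show that for $1<p\le2k+1$, $0\le j<k$ and large $n$,

$$E\|g\|_{2p}^{2p}+h^{2pj+1}E\|g^{(j)}\|_\infty^{2p}\le C\tau^{2p}h^{1-p}+C\tau^{4kp/(2k+1)}\int_0^1(Ma)^{2p/(2k+1)}.\tag{6}$$

Take $p=2k+1$. The maximal theorem gives $\int(Ma)^2\le C\le C\tau^2h^{-2k}$, so the right hand side of (6) is at most $C\tau^{4k+2}h^{-2k}$. Interpolating between $L_{4k+2}$ and $L_\infty$ by Hölder's inequality, we get

$$E\Big[\sup_{q\ge4k+2}\frac{\|g\|_q}{\tau h^{1/q-1/2}}\Big]^{4k+2}\le C,\qquad E\|g^{(j)}\|_\infty\le C\tau h^{-j-1/2}.\tag{7}$$

Choose $h$ with $n^{-1/(2k)}/2<h\le n^{-1/(2k)}$. Then (5) holds, and (7) gives (3) and (4), because $\|g\|_q\le\|g\|_{4k+2}$ for $q\le4k+2$.

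The proof of (6) uses the following deterministic lemma, which is proved after the proposition.

**Lemma 1**

*Let $g\in\mathcal H_k$, $V\in\mathcal H_k^0$, $f\in L_2$ and $0\le e\in L_1$ satisfy*

$$g+(-1)^kV^{(k)}=f,\qquad Vg^{(k)}\ge-e\quad\text{a.e.}$$

*For every dyadic interval $I\ne[0,1]$ and every $\delta>0$ there is a decomposition $g=g_1+g_2$ with*

$$\int_0^1g_1^2\le\int_{I^*}(f^2+2e)+\delta,\qquad\sup_I|g_2|\le C\langle|g_2|\rangle_{I^*},$$

*where $C$ depends only on $k$.*

*Proof of (6).* We proceed in six steps. Up to the last step, the argument holds for every value of the errors.

*Step 1: optimality conditions.* Put

$$\mu=\frac1n\sum_i\{Y_i-\hat m_n^{CS}(x_i)\}\delta_{x_i},\qquad v(t)=\int\varphi_t\,d\mu.$$

The functions admitted in (2) are $m=P+\int_0^1\varphi_tu(t)dt$ with $P\in\mathcal P$ and $0\le u\in L_2$. Variation of $P$ shows that $\mu$ annihilates $\mathcal P$. The gradient with respect to $u$ is $2(\lambda u-v)$. Hence, with $v_+=\max(v,0)$,

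$$\lambda(g^{(k)}+a)=v_+\quad\text{a.e.}\tag{8}$$

Because $a\ge0$, this implies

$$vg^{(k)}=v_+^2/\lambda-av\ge v_+^2/\lambda-av_+\ge-\lambda a^2/4.\tag{9}$$

*Step 2: a partition adapted to $m_0$.* We use a stopping rule in the manner of Birman & Solomjak (1967). Call a dyadic interval $Q$ admissible if $|Q|=h$, or if

$$|Q|>h,\qquad3Q\subset[0,1],\qquad|Q|^{k-1/2}\int_{3Q}a\le\tau.$$

The maximal admissible intervals are called *cells*. They form a deterministic partition of $[0,1]$, and the two boundary cells have length $h$. Every cell satisfies

$$|Q|^{k-1}\int_{3Q}a\le C\tau|Q|^{-1/2}.\tag{10}$$

For $|Q|=h$ this follows from the Cauchy–Schwarz inequality.

If $Q$ is a cell with $|Q|>h$, the adjacent dyadic intervals $Q_1$ of length $|Q|/2$ are admissible, since $3Q_1\subset3Q$. So the lengths of neighbouring cells differ by a factor of at most 2. In particular, $Q^*$ is covered by $Q$ and its neighbours.

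The dyadic parent of a cell $Q$ is not admissible. It may be a boundary interval, which happens for at most four cells of each length. Otherwise it violates the integral condition, and then $Ma\ge c\tau|Q|^{-k-1/2}$ on $Q$. Summing over both kinds of cells gives

$$\sum_Q|Q|^{1-p}\le Ch^{1-p}+C\int_0^1(Ma/\tau)^{2p/(2k+1)}.\tag{11}$$

*Step 3: regularity of $g$ on a cell.* Define the signed measure $\rho=n^{-1}\sum_i\epsilon_i\delta_{x_i}-g(F_n-F)$, so that $\mu=\rho-gF$. For a cell $Q$ put

$$w_Q=\frac1{n|Q|}\max_{J\subset Q}\Big|\sum_{x_i\in J}\epsilon_i\Big|,\qquad z_Q=\frac1{|Q|}\sup_{J\subset Q}|\rho(J)|,\qquad S_Q=w_Q^2+\frac{\tau^2}{|Q|},$$

where $J$ runs over intervals, and

$$T_Q=\langle|g|\rangle_Q+|Q|^{k-1}\int_Q|g^{(k)}|.$$

Taylor's formula and the equivalence of norms on $\mathcal P$ give

$$\max_{j<k}|Q|^j\sup_Q|g^{(j)}|+\int_Q|g'|\le CT_Q.\tag{12}$$

For a signed measure $\nu$, an absolutely continuous function $u$ and an interval $J\subset Q$, integration by parts gives

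$$\Big|\int_Ju\,d\nu\Big|\le\Big(\sup_Q|u|+\int_Q|u'|\Big)\sup_{J'\subset Q}|\nu(J')|.\tag{13}$$

Since $|Q|$ is a multiple of $h$, we have $|F_n(J)-F(J)|\le\Delta|Q|$ for $J\subset Q$. Therefore

$$z_Q\le w_Q+C\Delta T_Q.\tag{14}$$

We claim that for large $n$ all cells satisfy

$$T_Q\le C\big(\langle|g|\rangle_{Q^*}+S_Q^{1/2}\big).\tag{15}$$

On an interior cell this is a consequence of the shape restriction. Take a smooth $\chi$ with $\mathbf 1_Q\le\chi\le1$, support in the interior of $2Q$, and $|\chi^{(k)}|\le C|Q|^{-k}$. Because $g^{(k)}\ge-a$, we have $|g^{(k)}|\le g^{(k)}+2a$. Hence

$$\int_Q|g^{(k)}|\le\int\chi\,(g^{(k)}+2a)\le C|Q|^{-k}\int_{2Q}|g|+2\int_{2Q}a,$$

and (15) follows from (10).

On a boundary cell we use the penalty. For $t$ in the right boundary cell, $v(t)$ involves only the restriction of $\mu$ to that cell. The same is true on the left because $\mu$ annihilates $\mathcal P$:

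$$v(t)=-\int_{[0,t]}\frac{(x-t)^{k-1}}{(k-1)!}\,\mu(dx).\tag{16}$$

By (13), $|v|\le Ch^k(z_Q+\langle|g|\rangle_Q)$ on either cell. Now (5), (8), (10) and (14) give

$$T_Q\le C\big(\langle|g|\rangle_Q+S_Q^{1/2}+\Delta T_Q\big).$$

The last term can be absorbed for large $n$, which proves (15).

Put $G_Q=\langle g^2\rangle_Q$, and let $\tilde G_Q$ be the sum of these values over $Q$ and its neighbours. Let $G$ and $S$ be the step functions equal to $G_Q$ and $S_Q$ on $Q$. By (15), $T_Q^2\le C(\tilde G_Q+S_Q)$. With (12) and $|Q|\ge h$ we obtain

$$\|g\|_{2p}^{2p}+h^{2pj+1}\|g^{(j)}\|_\infty^{2p}\le C\sum_Q|Q|T_Q^{2p}\le C\big(\|G\|_p^p+\|S\|_p^p\big).\tag{17}$$

*Step 4: an equation for $g$.* On each cell $Q$, let $f$ be the element of $\mathcal P$ with $\int_QPf=\int_QP\,d\rho$ for all $P\in\mathcal P$. By (13), $|f|\le Cz_Q$ on $Q$. Put

$$\xi(t)=\int\varphi_t\,d\rho-\int\varphi_tf.$$

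For $t\in Q$, the function $\varphi_t$ agrees with an element of $\mathcal P$ on every other cell. So only $Q$ contributes to $\xi(t)$, and $|\xi|\le C|Q|^kz_Q$ on $Q$.

The function $V=v-\xi$ equals $\int\varphi_t(f-\omega g)$. Since $f-\omega g$ is orthogonal to $\mathcal P$, we have $V\in\mathcal H_k^0$. By (9),

$$\omega g+(-1)^kV^{(k)}=f,\qquad Vg^{(k)}\ge-e,\qquad\text{where }e=\lambda a^2/4+|\xi g^{(k)}|.\tag{18}$$

Using (14) and $\lambda\int a^2\le C\tau^2$, we find

$$\langle f^2+e\rangle_Q\le C\big(z_Q^2+z_QT_Q+\tau^2/|Q|\big)\le C\big(S_Q+w_QT_Q+\Delta T_Q^2\big).$$

Thus for every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for large $n$,

$$\langle f^2+e\rangle_Q\le\eta\tilde G_Q+C_\eta S_Q.\tag{19}$$

Multiplying the equation in (18) by $g$ and integrating by parts gives $\int\omega g^2\le\int fg+\int e$. Hence $\int g^2\le C\int(f^2+e)$. Summing (19) with a small $\eta$ shows that

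$$\|G\|_1\le C\|S\|_1.\tag{20}$$

*Step 5: from $L_1$ to $L_p$.* We use the level set method of Caffarelli & Peral (1998). Let $I\ne[0,1]$ be a dyadic interval that contains a cell, and hence is a union of cells. Let $\omega_I$ be the value of $\omega$ at its centre. By (18), lemma 1 applies with

$$V/\omega_I,\qquad f/\omega_I+(1-\omega/\omega_I)g,\qquad e/\omega_I$$

in place of $V$, $f$ and $e$. We take $\delta=\tau^2\le\int_IS$.

A cell that meets $I^*$ and is longer than $I$ must be a neighbour of a cell in $I$. So all cells meeting $I^*$ have length at most $2|I|$. These cells and their neighbours lie in $15I$. By (19),

$$\int_0^1g_1^2\le C\Big(\eta+\sup_{I^*}|\omega-\omega_I|^2\Big)\int_{15I}G+CC_\eta\int_{15I}S.$$

Recall that $\omega$ is uniformly continuous. After renaming $\eta$ and $C_\eta$, we can state the result as follows. For each $\eta\in(0,1)$ there are $\ell\in(0,1/2)$ and $C_\eta$ such that, for large $n$ and $|I|\le\ell$, the function $H=MG+C_\eta MS$ satisfies

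$$\int_0^1g_1^2\le\eta|I|\inf_IH,\qquad\sup_Ig_2^2\le C_0\inf_IH.\tag{21}$$

The second bound follows from lemma 1 and $\langle|g_2|\rangle_{I^*}^2\le2\langle g^2\rangle_{I^*}+2\langle g_1^2\rangle_{I^*}$. The constant $C_0\ge1$ does not depend on $\eta$.

By the weak type inequality for $M$ and (20), there is a level $t_0=C_\eta'\|S\|_1$ such that $\{H>t_0\}$ has measure less than $\ell/2$. Fix $t\ge t_0$. Among the dyadic intervals that contain a cell and lie in $\{H>t\}$, consider the maximal ones $I'$. They are disjoint, and they cover all cells with $G_Q>4C_0t$.

The parent $I$ of such an $I'$ has $|I|\le\ell$ and $\inf_IH\le t$. We apply (21) to $I$. For a cell $Q\subset I'$ with $G_Q>4C_0t$, the inequality $G_Q\le2\langle g_1^2\rangle_Q+2C_0t$ forces $\langle g_1^2\rangle_Q>t$. The total length of these cells is therefore at most $\eta|I|=2\eta|I'|$. Summation over $I'$ gives, for the Lebesgue measures,

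$$|\{G>4C_0t\}|\le2\eta\,|\{H>t\}|,\qquad t\ge t_0.$$

We integrate against $pt^{p-1}dt$ and use the maximal theorem in $L_p$:

$$(4C_0)^{-p}\|G\|_p^p\le t_0^p+2\eta\|H\|_p^p\le C\eta\|G\|_p^p+C_\eta''\|S\|_p^p.$$

Here $C$ does not depend on $\eta$, and $G$ is bounded. Fixing $\eta$ small enough, we conclude that

$$\|G\|_p\le C\|S\|_p.\tag{22}$$

*Step 6: expectations.* A cell $Q$ contains at most $Cn|Q|$ design points. The inequalities of Doob and Marcinkiewicz–Zygmund, with (A2), give $Ew_Q^{2p}\le C(n|Q|)^{-p}$. Hence

$$ES_Q^p\le C(\tau^2/|Q|)^p,\qquad E\|S\|_p^p\le C\tau^{2p}\sum_Q|Q|^{1-p}.\tag{23}$$

Together with (11), (17) and (22), this proves (6) and thus the proposition.

It remains to prove lemma 1. We deduce it from a local bound for the homogeneous equation.

**Lemma 2**

*Let $I\ne[0,1]$ be dyadic, $g\in\mathcal H_k$ and $V\in\mathcal H_k^0$. Suppose that $g+(-1)^kV^{(k)}=0$ and $Vg^{(k)}\ge0$ a.e. on $I^*$. Then $\sup_I|g|\le C\langle|g|\rangle_{I^*}$, where $C$ depends only on $k$.*

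*Proof of lemma 1.* For $\varepsilon>0$ put

$$\theta=\frac{|g^{(k)}|}{|V|+\varepsilon},\qquad\zeta=(|V|+\varepsilon)\operatorname{sign}(g^{(k)})-V.$$

Then $0\le\theta\in L_2$, $\zeta$ is bounded, and $g^{(k)}=\theta(V+\zeta)$. Where $g^{(k)}\ne0$, we have $|\zeta|=\varepsilon$ if $Vg^{(k)}\ge0$ and $|\zeta|=2|V|+\varepsilon$ otherwise. Since $(2|V|+\varepsilon)^2\le(4|V|+\varepsilon)(|V|+\varepsilon)$, it follows that

$$\theta\zeta^2\le4e+\varepsilon|g^{(k)}|.$$

By the Lax–Milgram theorem there is a $V_1\in\mathcal H_k^0$ such that

$$\int V_1^{(k)}W^{(k)}+\int\theta V_1W=\int_{I^*}\{(-1)^kfW^{(k)}-\theta\zeta W\}\qquad\text{for all }W\in\mathcal H_k^0.$$

Put $g_1=f\mathbf 1_{I^*}-(-1)^kV_1^{(k)}$. The equation for $V_1$ says that $g_1\in\mathcal H_k$ and $g_1^{(k)}=\theta(V_1+\zeta\mathbf 1_{I^*})$. Multiplying the definition of $g_1$ by $g_1$ and integrating by parts gives

$$\int g_1^2+\int\theta V_1^2+\int_{I^*}\theta\zeta V_1=\int_{I^*}fg_1.$$

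Therefore $\int g_1^2\le\int_{I^*}(f^2+\theta\zeta^2/2)$. For small $\varepsilon$ this is the first assertion.

The differences $g_2=g-g_1$ and $V_2=V-V_1$ satisfy $g_2+(-1)^kV_2^{(k)}=0$ and $g_2^{(k)}=\theta V_2$ on $I^*$. Lemma 2 gives the second assertion.

For lemma 2 we need the following result of Passenbrunner & Shadrin (2014, prop. 2.3), which rests on Shadrin (2001). Let $\Pi$ be the orthogonal projection in $L_2(J)$ onto the splines of degree less than $k$ with an arbitrary finite set of knots in a compact interval $J$. Then

$$|\Pi y|\le CMy\quad\text{on }J,\tag{24}$$

where $C$ depends only on $k$.

**Lemma 3**

*On a compact interval $J$, let $g\in\mathcal H_k(J)$ and $U\in\mathcal H_k^0(J)$ satisfy $Ug^{(k)}\ge0$ a.e., and put $f=g+(-1)^kU^{(k)}$. Then $|g|\le CMf$ a.e. on $J$, where $C$ depends only on $k$.*

*Proof of lemma 2.* By rescaling we may assume that $|I|=1$. Put $N=\int_{I^*}|g|$. There are two cases.

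Suppose first that $I$ is a boundary interval or that $V$ has at least $k$ zeros in $I^*$. Then each of $V,\dots,V^{(k-1)}$ vanishes somewhere in the closure of $I^*$, by the boundary conditions or by Rolle's theorem. Since $\int_{I^*}|V^{(k)}|=N$, these functions are bounded by $CN$ on $I^*$.

Take a fixed smooth $\chi\ge0$ that equals 1 on $\frac32I$ and has its support in the interior of $2I$. Lemma 3 applies to $U=\chi V$ on the closure of $I^*$. The corresponding $f$ vanishes on $\frac32I$, and $\int_{I^*}|f|\le CN$. Thus $Mf\le CN$ on $I$, and the assertion follows because $g$ is continuous.

Suppose now that $I^*=2I$ and that $V$ has at most $k-1$ zeros there. Divide each component of $2I\setminus I$ into $k$ equal pieces, numbered $0,\dots,k-1$ going outwards. Integrate $g^{(j)}$ against a fixed smooth probability density supported inside the $j$th piece, and integrate by parts. This gives points

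$$\alpha_{k-1}<\dots<\alpha_0\ \text{ to the left of }I,\qquad\beta_0<\dots<\beta_{k-1}\ \text{ to the right of }I,$$

with $|g^{(j)}(\alpha_j)|\le C_1N$ and $|g^{(j)}(\beta_j)|\le C_1N$.

Assume that $|g(x)|=B>4^kC_1N$ for some $x\in I$. We show by induction on $j\le k-1$ that $(\alpha_j,\beta_j)$ contains $j+1$ points at which $g^{(j)}$ alternates in sign and has modulus at least $4^{-j}B$. This is true for $j=0$. Suppose it is true for $j$, and add $\alpha_j$ and $\beta_j$ to these points. The $j+2$ successive increments of $g^{(j)}$ then alternate in sign and have modulus at least $4^{-j}B/2$. If $j<k-1$, the mean value theorem gives the claim for $j+1$, because all distances are at most 2.

For $j=k-1$, the increments give $k+1$ successive intervals on which the integral of $g^{(k)}$ alternates in sign. Since $Vg^{(k)}\ge0$ and $V$ has finitely many zeros, $V$ takes strictly alternating signs at $k+1$ points. So it has at least $k$ zeros, a contradiction. Hence $\sup_I|g|\le4^kC_1N$.

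*Proof of lemma 3.* Write $g=P+\int_J\varphi_tg^{(k)}(t)dt$ with $P\in\mathcal P$, and divide $J$ into short intervals. In each of them, move the mass of the positive part of $g^{(k)}$ to one interior point where $U\ge0$. Move the mass of the negative part to another interior point where $U\le0$. Such points exist whenever the mass is not zero. We obtain a spline

$$u=P+\sum_jd_j\varphi_{t_j},\qquad d_j\ne0,\qquad\kappa_j=U(t_j)/d_j\ge0.$$

The map $t\mapsto\varphi_t$ is uniformly continuous into $L_2(J)$. So $u\to g$ in $L_2$ as the division is refined.

Put $y=u+(-1)^kU^{(k)}$. Then $y-u$ is orthogonal to $\mathcal P$, and

$$\int(y-u)\varphi_{t_j}=U(t_j)=\kappa_jd_j.$$

These are the normal equations for minimizing $\|y-\tilde u\|_2^2+\sum_j\kappa_j\tilde d_j^{\,2}$ over the splines $\tilde u=\tilde P+\sum_j\tilde d_j\varphi_{t_j}$.

We now use that a ridge estimate is an average of subset regressions (Leamer & Chamberlain, 1976). Let one weight $\kappa$ vary in $[0,\infty]$ with the others fixed, where $\kappa=\infty$ means that the knot is deleted. By the rank one update formula, the minimizers satisfy

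$$u_\kappa=\frac{u_0+\kappa\gamma u_\infty}{1+\kappa\gamma}$$

for some $\gamma>0$. Applying this to each weight in turn shows that $u$ is a convex combination of orthogonal projections of $y$ onto spline spaces. By (24),

$$|u|\le CMy\le CMf+CM(u-g).$$

Since $M$ is bounded on $L_2$, the lemma follows by passing to the limit along a subsequence that converges almost everywhere.

*Proof of proposition 2.* Put $\kappa=\min(A^{1/2},D)/2$. Fix a smooth function $K\ge0$, not identically zero, with support in $(0,1)$ and $|K^{(j)}|\le\kappa$ for $j\le k$. For $n^{-1/(2k)}\le b\le1$ and $0\le t\le1-b$ define

$$K_{b,t}(x)=b^{k-1/2}K\{(x-t)/b\}.$$

By (A1),

$$\|K_{b,t}\|_q=\|K\|_q\,b^{s_q},\qquad\sum_iK_{b,t}(x_i)^2\le Cnb^{2k}.\tag{25}$$

Integrating the positive and the negative part of $K_{b,t}^{(k)}$ separately $k$ times from 0 gives

$$K_{b,t}=m^+-m^-\qquad\text{with }m^+,m^-\in\mathcal M_{k,k}(A,D).\tag{26}$$

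For $b=n^{-1/(2k)}$, the Kullback–Leibler distance between the models $m^+$ and $m^-$ is bounded. Le Cam's two point method gives the assertion for $q\ge4k+2$. It also gives the pointwise assertion, if $t$ is chosen so that $(x-t)/b$ is a fixed point at which $K^{(j)}\ne0$. For this method and for the lemmas of Assouad and Fano, see Tsybakov (2009, ch. 2).

For $q\le4k+2$ it suffices to treat $q=1$. Take $N=\lfloor n^{1/(2k+1)}\rfloor$, $b=1/N$ and

$$m_\vartheta(x)=\kappa x^k/k!+b^{1/2}\sum_{j=0}^{N-1}\vartheta_jK_{b,jb}(x),\qquad\vartheta\in\{0,1\}^N.$$

These functions lie in $\mathcal M_{k,k}(A,D)$. Changing one $\vartheta_j$ changes $m_\vartheta$ by $cb^{k+1}$ in $L_1$, at a Kullback–Leibler distance of at most $Cnb^{2k+1}\le C$. Assouad's lemma gives the lower bound $cNb^{k+1}=cb^k$.

*Proof of proposition 3.* Put $m_*(x)=\kappa x^r/r!$. Since $r<k$, all functions $m_*$ and $m_*+K_{b,t}$ belong to $\mathcal M_{k,r}(A,D)$.

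For (i), take $b=(\gamma\log n/n)^{1/(2k)}$ and the $N=\lfloor1/b\rfloor$ functions $m_*+K_{b,jb}$, $0\le j<N$. By (25), their mutual $L_q$ distances are at least $cb^{s_q}$, and their Kullback–Leibler distances are at most $C\gamma\log n$. For large $n$ we have $\log N\ge(\log n)/(3k)$. Fano's lemma gives the assertion if $\gamma$ is small.

For (ii) we argue as in Brown & Low (1996) and Cai *et al.* (2007). Let the pointwise risks be at most $B\psi_n(\infty)$. Fix $u$ with $K(u)>0$. Take $b=Ln^{-1/(2k)}$, with the constant $L\ge1$ so large that

$$d=b^{k-1/2}K(u)\ge4B\psi_n(\infty).$$

Let $x=t+ub$. By Markov's inequality, the event $\{|\tilde m_n(x)-m_*(x)|>d/2\}$ has probability at least $1/2$ under $m_*+K_{b,t}$. By (25), the likelihood ratio of this model with respect to $m_*$ has second moment at most $\exp(CL^{2k})$. The Cauchy–Schwarz inequality shows that the event has probability at least $\exp(-CL^{2k})/4$ under $m_*$. Integration over $t\in[0,1-b]$ gives $E_{m_*}\|\tilde m_n-m_*\|_1\ge c\psi_n(\infty)$.

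*Proof of proposition 4.* Let $R$ be the maximal risk of the estimate. For a function $m$ write $\Lambda m=\sum_im(x_i)l_i$, and put $Z=\sum_i\epsilon_il_i$. The estimation error at $m$ is $\Lambda m-m+Z$. The class contains the zero function, so $E\|Z\|_q\le R$. By (26) and linearity, the risk at every $K_{b,t}$ is at most $3R$. For $q=\infty$, the argument for proposition 3(i) with $m_*$ replaced by 0 now gives the result.

Let $q<\infty$ and $b=n^{-1/(2s_q+1)}$. By Jensen's inequality, $\|\Lambda K_{b,t}-K_{b,t}\|_q\le3R$. If $6R\ge\|K\|_qb^{s_q}$, there is nothing to prove. Otherwise, for each $0\le j<\lfloor1/b\rfloor$, the $L_q$ norm of $\Lambda K_{b,jb}$ on $[jb,(j+1)b]$ is at least $cb^{s_q}$. On the other hand, (25) gives

$$|\Lambda K_{b,jb}(x)|\le Cn^{1/2}b^k\Big\{\sum_il_i(x)^2\Big\}^{1/2}\le Cn^{1/2}b^kE|Z(x)|.$$

Taking $q$th powers, integrating and summing over $j$, we get

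$$R\ge\big\|E|Z|\big\|_q\ge c\,b^{-1/q}b^{s_q}n^{-1/2}b^{-k}=c(nb)^{-1/2}=cb^{s_q}.$$

*Proof of proposition 5.* Let $h$ be the power of 2 with $h_n/2<h\le h_n$. Then (5) holds, and $\tau$ is of the same order as $\tau_n$. Parts (i) and (ii) follow from (6) and (7).

For (iii), let $Q=[0,h)$. Define $v_0$ by (16), with $\mu$ replaced by $n^{-1}\sum_i\epsilon_i\delta_{x_i}$. By (12) and (13), we have on $Q$

$$|v-v_0|\le h^{k-1}\int_Q|g|\,dF_n\le Ch^k\big(\langle|g|\rangle_Q+\Delta T_Q\big).$$

Let $\chi$ be a smooth probability density with support in $(h/2,h)$ and $|\chi^{(k)}|\le Ch^{-k-1}$. By (8),

$$\Big|\int\chi\,(v_+-\lambda a)\Big|=\lambda\Big|\int\chi^{(k)}g\Big|\le Ch^k\langle|g|\rangle_Q.$$

Put $\beta=\int\chi\,E(v_0)_+$, which does not depend on $m_0$. The last two displays, together with (15), (23) and Hölder's inequality, give

$$\Big|\beta-\lambda\int\chi a\Big|\le Ch^k\big(h^{-1/q}E\|g\|_q+\Delta\tau h^{-1/2}\big).\tag{27}$$

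The interval $[0,h/4]$ contains at least $cnh$ design points. So for $t\in(h/2,h)$ the centred Gaussian variable $v_0(t)$ has variance at least $ch^{2k-1}/n$. Hence $\beta\ge cn^{-1/2}h^{k-1/2}$.

Now take $m_0=\int\varphi_ta(t)dt$, first with $a=0$ and then with $a=(A/h)^{1/2}\mathbf 1_Q$. For large $n$ both functions lie in $\mathcal M_{k,k}(A,D)$. For one of them the left hand side of (27) is at least

$$\max\{\beta,\ \lambda(A/h)^{1/2}/2\}\ge c\tau h^{k-1/2}.$$

Since $\Delta\to0$, this proves (iii).

*Proof of corollary 1.* For $q\ge4k+2$, proposition 5 shows that the ratio of the maximal risk to $\psi_n(q)$ has the exact order

$$(1+n\lambda_n)^{1/2}(n\lambda_n)^{(1/q-1/2)/(2k)}.$$

This is bounded if and only if $n\lambda_n$ stays away from $0$ and $\infty$. If $\lambda_n$ is of order $n^{-2k/(2k+1)}$, part (iii) gives the lower bound $cn^{-s_q/(2k+1)}$. For $q>2$ the exponent $s_q/(2k+1)$ is smaller than both $k/(2k+1)$ and $s_q/(2k)$.
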